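# Logarithmic Limits on Black-Box Compliance Minimization with Linked Design Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-gradient topology optimization pays for its information in Finite Element Method (FEM) calculations. The surrogate method SOLO has a conditional guarantee that its optimality gap falls like $n^{-1/4}$ after $n$ calculations, with an unspecified constant. Here we determine how good such a guarantee can be for any method. We study compliance minimization with penalization exponent $p>1$, volume fraction $1/2$ and sufficiently soft void. The worst case is taken over linear structures in which each of the $N$ variables may control many members. With exact values and $\log N\ge(\log\log n)^2$, the best possible gap is $(\log n)^{-2/p}$, up to a power of $\log N$. With values of relative accuracy $N^{-b}$, for fixed $b\ge1$ and large $N$, it is $b^{-2/p}$ up to a constant factor, for every budget from $N^b$ to $\exp(N^{0.99})$. Networks of only $O(N^2)$ springs can require exponentially many calculations to reach a gap of order $N^{-1-2/p}$, even at accuracy $2^{-N/8}$. The lower bounds cover all adaptive randomized algorithms. The upper bounds count FEM calculations only and are attained by a polynomial surrogate fitted offline.

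## Main

Non-gradient methods optimize a structure by looking only at objective values. Each value costs an FEM calculation, and whether the total cost can be made acceptable has long been disputed [1,2]. Self-directed Online Learning Optimization (SOLO), due to Deng, Wang, Qin, Fu and Lu [3], trains a neural surrogate on samples taken near its own predicted optimum. Its authors report large savings. They also bound the squared optimality gap by $\tilde O(C/\sqrt n)$ when the training error is small. The constant $C$ contains an assumed ratio between the uniform and mean-square errors of the surrogate, and this ratio is not estimated.

Existing lower bounds do not tell us how large $C$ must be for a structural objective. Global optimization needs exponentially many evaluations for general smooth functions [4] and for some neural network classes [5], and learning networks uniformly is similarly expensive [6]. Compliance is far more rigid than these functions. It is rational, monotone, homogeneous and convex in the member stiffnesses, so one cannot simply add a hidden bump to it. Without penalization the problem is convex and polynomially many values suffice. For general convex functions, a near-quadratic lower bound for deterministic algorithms was obtained recently [7]. Hardness of effective-resistance design [8] and global methods for frames [9] concern computation on a known structure. We know of no earlier superpolynomial lower bound on the number of compliance values needed for continuous densities.

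Here we prove such bounds, together with upper bounds that show how sharp they are. For the usual exponent $p=3$, the worst-case rate in high dimension is $(\log n)^{-2/3}$, up to a power of $\log N$. The main construction is an elastic combination lock, whose stiffness reveals almost nothing about its key until the whole key has been entered. An error-correcting code makes it expensive to bypass the lock by adding material.

Several ingredients are borrowed. Computing with resistor networks is familiar from span programs [10]. The codes are standard locally decodable codes and expander-based codes [11–13]. Answering queries from a reference function follows [14], and planted parities are used in this way in [15]. The bound for adaptive Gaussian measurements follows the method of [16]. The upper bound adapts the use of series coefficients to bound effective moduli [17].

### Results

**Formulation and overview.** A design $\rho\in[0,1]^N$ is *feasible* if $\frac1N\sum_i\rho_i\le\frac12$. Stiffness follows the SIMP power law
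$$x_i=Y(\rho_i)=\varepsilon+(1-\varepsilon)\rho_i^p,\qquad p>1,\quad 0<\varepsilon\le\tfrac12 .$$
A *structure* consists of a load $f\ne0$ and positive semidefinite matrices $K_1,\dots,K_N$ with positive definite sum. Its compliance is
$$E(x)=f^{T}K(x)^{-1}f,\qquad K(x)=\sum_i x_iK_i. \tag{1}$$
Let $E^*$ be the minimum over feasible designs. The *gap* of a design is $E/E^*-1$.

Eq. (1) covers linear FEM models with elemental densities. Conversely, after supports are added, any $K_i$ is the condensed stiffness of a truss [18, Theorem 1]. Every structure can therefore be viewed as a truss whose bars are linked in $N$ groups of equal cost. A *spring network* is the special case of collinear springs between a support and one loaded node, each with stiffness proportional to one $x_i$.

An algorithm knows $N,p,\varepsilon$, but not the structure. It chooses $n\ge1$ designs, feasible or not, and may do so adaptively and at random. It receives their compliances with relative error at most $\eta$ and returns a feasible design. Let $\Delta(N,n,\eta)$ be the infimum of the gaps that some algorithm guarantees with probability at least $2/3$, for every structure and all admissible errors. Below, $c,C>0$ depend only on $p$. Precise statements are in Supplementary Section 1.

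**Number of calculations.** Let $n$ be large, let $N$ be even with $\log N\ge(\log\log n)^2$, and let $\varepsilon\le(\log n)^{-3}$. Then
$$\frac{c}{(\log n)^{2/p}(\log\log n)^3}\le\Delta(N,n,0)\le C\Big(\frac{\log N}{\log n}\Big)^{2/p}. \tag{2}$$
For the smallest permitted $N$, the two sides differ by a power of $\log\log n$.

If $4\mid N$ and $\varepsilon\le1/(15N^2)$, a gap of $cN^{-1-2/p}$ survives $c2^{N/4}$ exact calculations. Hence any guarantee $\text{gap}^2\le C_N/\sqrt n$ that is valid for all these structures and all $n$ has
$$C_N\ge c\,2^{N/8}N^{-6}$$
for large $N$. The dimensionless energy of [3] has its minimum in $[2^{-p},1]$ in our model, so the same conclusion holds for its absolute gap.

**Accuracy of calculations.** Fix $b\ge1$ and $\varepsilon\le cb^{-2}$. For all large even $N$,
$$c\,b^{-2/p}\le\Delta(N,n,N^{-b})\le C\,b^{-2/p}\qquad\text{whenever } N^b\le n\le\exp(N^{0.99}). \tag{3}$$
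Throughout this range, the order of the gap is set by the number of correct digits. Additional samples do not change it.

**Small structures.** The hard structures for Eqs. (2) and (3) can be large, but size is not the source of the difficulty. At accuracy $\eta=1/n$, the lower bound in Eq. (2) holds for networks of $O(N\log^3n)$ springs. For $\eta\le0.01$ and $\varepsilon\le1/(15N^2)$, networks of at most $2N^2+2N$ springs require more than $\eta^22^{N/2}/4$ calculations to reach gap $cN^{-1-2/p}$.

For example, take $p=3$, $\varepsilon=10^{-9}$, double precision $\eta=2^{-53}$, and $N=1008$, the largest dimension tested in [3]. The bound exceeds $10^{119}$ calculations. The gap certified in this example is only about $2\times10^{-9}$, so it concerns locating the optimum rather than finding a useful design.

### Discussion

The exponent has a mechanical explanation. Spreading a density $\delta$ over the domain costs a fraction $O(\delta)$ of the performance and limits the stiffness contrast to about $\delta^{-p}$. At this contrast a signal can pass through about $\delta^{-p/2}$ stages before it leaks away. A structure can hide a key of that length, and a polynomial of that degree captures everything that matters.

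These results do not contradict the conditional theorem of [3]. They show that its constant cannot be polynomial in $N$ uniformly over compliance problems, whatever the network or the sampling rule. In Eq. (3), online sampling does not improve the worst-case order over offline sampling.

Our lower bounds use purpose-built structures with linked variables. They say nothing about a particular square mesh, or about trusses with one bar per variable. The upper bound does not cover densities that are interpolated or filtered before penalization, as in the nodal examples of [3], and it ignores the cost of minimizing the surrogate. The logarithmic factors separating the two sides of Eq. (2) remain open.

## Methods

**Composition of structures.** A *stiffness* is a positive function
$$G(x)=\min_{u\in\mathcal U}\sum_i x_iQ_i(u),$$
where $\mathcal U$ is an affine space and the $Q_i$ are nonnegative quadratic forms. Stiffnesses are exactly the reciprocals of compliances. Indeed, $1/E(x)=\min\{u^TK(x)u:f^Tu=1\}$. For the converse, write $\mathcal U$ as $\{f^Tu=1\}$ inside its linear span and factor out the common kernel of the $Q_i$, on which $f$ vanishes because $G>0$.

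Stiffnesses are closed under positive multiples, parallel connection $G_1+G_2$, and series connection $(G_1^{-1}+G_2^{-1})^{-1}$. A stiffness can also be substituted for a variable of another one, because $G(x)v^2=\min\{u^TK(x)u:f^Tu=v\}$. All these operations preserve spring networks.

**Chains.** Take positive numbers $X_{j,\pm}$ and orthogonal matrices $\Pi_{j,\pm}$ for $1\le j\le d$, and unit vectors $a,a'$. The corresponding *chain* is the stiffness
$$L=\min\Big\{\sum_{j=1}^d\sum_{\tau=\pm}X_{j,\tau}\,|u_j-\Pi_{j,\tau}u_{j-1}|^2:\ u_0=a,\ u_d=-a'\Big\}. \tag{4}$$
We use two kinds.

- A *parity chain with target* $\tau$ has scalar $u_j$, with $\Pi_{j,\pm}=\pm1$, $a=1$ and $a'=\tau$.
- A *rotation chain* has every $\Pi_{j,+}^T\Pi_{j,-}$ skew-symmetric.

**Codes.** Let $N=2M$ and group the variables in pairs $(\rho_{i,+},\rho_{i,-})$. A code maps a *key* $s\in\{\pm1\}^m$ to a word $w\in\{\pm1\}^M$. The *key design* has $\rho_{i,w_i}=1$ and $\rho_{i,-w_i}=0$, and is feasible.

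Each key position $\ell$ has a list of *checks*. A check is a $q$-tuple $(i_1,\dots,i_q)$ of pair indices, possibly with repetitions, such that $w_{i_1}\cdots w_{i_q}=s_\ell$ for every key. Each of the following codes also comes with a lock length $d$ and a tolerance $\beta$. Unused pairs get $w_i=1$, and at least $M/2$ pairs are always used.

*Code I.* Take $m=d=M$, $w=s$, $q=1$ and $\beta=1/M$. The only check of $\ell$ is $(\ell)$.

*Code II.* Take $m=d=2^h$ and a field $\mathbb F$ of characteristic two with $h+2\le|\mathbb F|\le2h+2$. Assume $M\ge|\mathbb F|^h$. Identify the key positions with $\{0,1\}^h\subset\mathbb F^h$. Let $g_s$ be the multilinear polynomial over $\mathbb F_2$ with $(-1)^{g_s(\ell)}=s_\ell$. Fix an $\mathbb F_2$-linear map $\Lambda:\mathbb F\to\mathbb F_2$ with $\Lambda(1)=1$. The word consists of $\lfloor M/|\mathbb F|^h\rfloor$ copies of
$$\big((-1)^{\Lambda(g_s(z))}\big)_{z\in\mathbb F^h}.$$
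The checks of $\ell$ are $(\ell+tz)_{t\ne0}$, for every $z\in\mathbb F^h$ and every copy. They are valid because $t\mapsto g_s(\ell+tz)$ has degree at most $|\mathbb F|-2$, and hence sums to zero over $\mathbb F$. Here $q=|\mathbb F|-1$ and $\beta=1/(20q)$.

*Code III.* Given $d\ge2$, take $h=d^2$, $m=\lfloor M/2^h\rfloor\ge d$, and permutations $\pi_1,\dots,\pi_h$ from Lemma 1(3) below. For $v\in[m]$ and $z\in\{0,1\}^h$, put
$$w_{(v,z)}=\prod_{j:\,z_j=1}s_{\pi_j^{-1}(v)}.$$
The checks of $\ell$ are $\big((\pi_j(\ell),z),(\pi_j(\ell),z\oplus e_j)\big)$, for all $j$ and $z$. Here $q=2$ and $\beta=10^{-6}$.

**Switches and assembly.** For a check $Q$, let $P_{Q,\tau}(x)$ be $q/4$ times the parity chain with target $\tau$ built on the $q$ pairs of $Q$. The *switch* $X_{\ell,\tau}(x)$ is the harmonic mean of $P_{Q,\tau}(x)$ over the checks of $\ell$. In Code I it equals $x_{\ell,\tau}$, a single spring.

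A *lock* $L$ is a stiffness whose variables are the switches. Put
$$\gamma=(60q^2d^2)^{-1/p},\qquad c_p=\min\Big\{\tfrac12\big(1-(\tfrac34)^{1-1/p}\big),\tfrac1{32}\Big\},\qquad\lambda=c_p\beta\gamma,$$
and assume $\varepsilon\le\gamma^p$. With $\bar x$ the mean of the $N$ stiffness variables, the assembled structure has compliance
$$E_L(x)=\frac1M\sum_{i=1}^M\frac{1+\varepsilon}{x_{i,+}+x_{i,-}}+\frac{\lambda}{dL+\bar x}. \tag{5}$$
The first term favors designs with exactly one solid variable per pair. The second rewards entering the key.

**Polynomial surrogate.** Let $k\ge2$ and $t=2^{-p}10^{-4}N^{-2}$. With $T_k$ the Chebyshev polynomial, define the Fejér polynomial $F$ and coefficients $\omega_j$ by
$$F(z)=\frac{1-T_k(1-2z)}{2k^2z},\qquad W(z)=\frac{1-F(z)}z=\sum_{j=0}^{k-2}\omega_j(1-z)^j.$$

1. Take the points $y^{(l)}\in[0,1]^N$ of Lemma 1(2) for degree $2k$. Query the designs with stiffness vectors $Y(\frac12)(\mathbf1-ty^{(l)})$, and multiply the answers by $Y(\frac12)$.
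2. Interpolate these numbers at the $y^{(l)}$ by a polynomial of degree at most $2k$. Let $I_j$ be its homogeneous part of degree $j$.
3. Find a feasible $\rho^\circ$ that minimizes $\hat S(x)=\sum_j\omega_jt^{-j}I_j(\mathbf1-x)$.
4. Return $\hat\rho=(\rho^\circ+\gamma_0\mathbf1)/(1+2\gamma_0)$, where $\gamma_0=(8/k^2)^{1/p}$.

## Supplementary Information

We state the theorems, collect standard tools, and then give the proofs.

### 1 Formulation and theorems

The model is that of the Results section. In Theorems 2–4, $N$ is even.

**Theorem 1.** If $N\ge2$, $b>0$, $n\ge N^b$ and $\eta\le N^{-b}$, then $\Delta(N,n,\eta)\le Cb^{-2/p}$. The algorithm is deterministic and non-adaptive, and it queries only feasible designs.

**Theorem 2.**

(a) If $n$ is sufficiently large, $\log N\ge(\log\log n)^2$ and $\varepsilon\le(\log n)^{-3}$, then
$$\Delta(N,n,0)\ge c(\log n)^{-2/p}(\log\log n)^{-3}.$$

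(b) If $4\mid N$, $n\le10^{-6}2^{N/4}$ and $\varepsilon\le1/(15N^2)$, then $\Delta(N,n,0)\ge cN^{-1-2/p}$.

**Theorem 3.** Let $b\ge1$, $0<\theta<1$ and $\varepsilon\le(\theta/(110b))^2$. If $N\ge N_0(b,\theta)$ and $n\le\exp(N^{1-\theta})$, then
$$\Delta(N,n,N^{-b})\ge c(\theta/b)^{2/p},$$
even when the structure is known to be a spring network.

**Theorem 4.**

(a) Under the hypotheses of Theorem 2(a), its lower bound holds at accuracy $\eta=1/n$ for networks of at most $CN\log^3n$ springs.

(b) If $\eta\le0.01$, $n\le\eta^22^{N/2}/4$ and $\varepsilon\le1/(15N^2)$, the lower bound $cN^{-1-2/p}$ holds at accuracy $\eta$ for networks of at most $2N^2+2N$ springs.

### 2 Preliminaries

**Lemma 1 (standard tools).**

1. A univariate polynomial of degree at most $D$ that is bounded by $1$ in absolute value on $[0,1]$ has derivative at most $2D^2$ in absolute value there. The absolute values of its coefficients sum to at most $T_D(3)\le6^D$.
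2. There are $\binom{N+D}{D}$ points in $[0,1]^N$, unisolvent for polynomials of total degree at most $D$, whose Lagrange polynomials are bounded by $1$ in absolute value on the cube.
3. For all $m$ and all $h\ge3$ there are permutations $\pi_1,\dots,\pi_h$ of $[m]$ such that $\operatorname{Var}\big(\frac1h\sum_j\varphi\circ\pi_j\big)\le\frac4h\operatorname{Var}\varphi$ for every $\varphi:[m]\to\mathbb R$, under the uniform measure.
4. If $g$ is a polynomial of degree at most $d$ in independent uniform signs and $t\ge2$, then $\mathbb P(|g|>e\,t^{d/2}\|g\|_2)\le e^{-t}$.
5. An $r\times r$ matrix $\Gamma$ of independent standard Gaussians satisfies $\mathbb P(\|\Gamma\|>3\sqrt r)\le e^{-r/2}$.

Item 1 follows from the Markov brothers' inequalities [19]. For item 2, take Fekete points, which maximize the absolute Vandermonde determinant. Item 3 follows from [20, Theorem 1.1]. Item 4 is the hypercontractive bound $\|g\|_t\le(t-1)^{d/2}\|g\|_2$ [21] combined with Markov's inequality. Item 5 is in [22].

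### 3 Proof

**Proof sketch.** A nearly optimal design for Eq. (5) has few pairs with material on both sides. The code then keeps one switch of almost every position nearly void. In that state the lock is stiff only if it receives the key, and we build three locks whose keys are hard to find. For the upper bound, we place a polynomial between the compliance of a design and that of a slightly reinforced design.

We begin with five auxiliary lemmas. In either kind of chain we can write
$$X_{j,+}\Pi_{j,+}+X_{j,-}\Pi_{j,-}=\psi_jR_j$$
with $R_j$ orthogonal. Here $\psi_j=|X_{j,+}-X_{j,-}|$ for a parity chain, and $\psi_j=(X_{j,+}^2+X_{j,-}^2)^{1/2}$ for a rotation chain.

**Lemma 2 (chains).**

1. We have $L=A+B\langle a',R_d\cdots R_1a\rangle$, where $A$ and $B$ depend only on the numbers $X_{j,\pm}$ and the kind of chain. Moreover, $|B|\le A\le4\max_{j,\tau}X_{j,\tau}$.
2. If $\max_\tau X_{j,\tau}\le5/4$ and $\min_\tau X_{j,\tau}\le1/(12d^2)$ for every $j$, then $dA\le3$.
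3. If $X_{j,s_j}\ge1$ for every $j$ and $\Pi_{d,s_d}\cdots\Pi_{1,s_1}a=a'$, then $dL\ge4$.
4. If the $\Pi_{j,\pm}$ are $r\times r$ signed permutation matrices and $a,a'$ are signed coordinate vectors, then $L$ is the stiffness of a network of at most $4dr$ springs.

*Proof.* Put $\sigma_j=X_{j,+}+X_{j,-}$, so that $0\le\sigma_j-\psi_j\le2\min_\tau X_{j,\tau}$. The substitution $u_j=R_j\cdots R_1v_j$ turns the energy in Eq. (4) into
$$\sum_j\Big[\psi_j|v_j-v_{j-1}|^2+(\sigma_j-\psi_j)\big(|v_j|^2+|v_{j-1}|^2\big)\Big].$$
The coordinates decouple. Minimizing over the interior vectors leaves a nonnegative form
$$\alpha|v_0|^2+\alpha'|v_d|^2-B\langle v_0,v_d\rangle$$
whose coefficients depend only on the $\sigma_j$ and $\psi_j$. Set $A=\alpha+\alpha'$. Inserting $v_0=a$ and $v_d=-(R_d\cdots R_1)^Ta'$ gives the formula in item 1. Nonnegativity gives $|B|\le A$. Setting the interior vectors to zero gives $A\le\sigma_1+\sigma_d$.

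For item 2, test $\alpha$ with the scalar profile $1-j/d$ and $\alpha'$ with $j/d$. Their squares sum to at most one, so
$$dA\le\frac2d\sum_j\psi_j+2d\sum_j(\sigma_j-\psi_j)\le\frac52+\frac1{6d^2}+\frac13\le3.$$

For item 3, keep only the terms with $\tau=s_j$ and undo the rotations $\Pi_{j,s_j}$. What remains is a path of $d$ steps from $a$ to $-a$. Its energy is at least $4/d$ by Cauchy–Schwarz.

For item 4, the energy is a sum of $2dr$ scalar terms $X(u_\mu-\varsigma u_\nu)^2$ with $\varsigma=\pm1$. Create twin nodes $\mu^+,\mu^-$ for each scalar coordinate. Replace each term by the two springs $\mu^+\nu^{\varsigma}$ and $\mu^-\nu^{-\varsigma}$, each of stiffness $2X$. Hold two terminals at displacements $\pm\frac12$. If $u_\mu$ is prescribed and nonzero, attach $\mu^\pm$ to the terminal at $\pm u_\mu/2$. If it is prescribed to be zero, merge its twins into one free node.

The network energy is convex and is unchanged when we swap all twins and negate all displacements. It therefore has a minimizer with displacements $\pm u_\mu/2$ at $\mu^\pm$. On such displacements it equals the original energy. ∎

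Call a pair *mixed* if both of its densities exceed $\gamma$. Call a check *clean* if it contains no mixed pair. Call a key position *good* if at least $9/10$ of its checks are clean.

**Lemma 3 (switches).** At the key design, $X_{\ell,s_\ell}\ge1$. At every design, $X_{\ell,\tau}\le2q\|x\|_\infty$. If $\ell$ is good, then $\max_\tau X_{\ell,\tau}\le5/4$ and $\min_\tau X_{\ell,\tau}\le1/(12d^2)$.

*Proof.* The first two claims hold for each $P_{Q,\tau}$ concerned, by items 3 and 1 of Lemma 2. They pass to harmonic means.

In a clean check, let $\varsigma_j$ be the sign of the denser variable in the $j$-th pair, and let $\varsigma=\varsigma_1\cdots\varsigma_q$. The other variable has stiffness at most $\varepsilon+\gamma^p\le2\gamma^p$. Test the chain with $u_j=\varsigma_1\cdots\varsigma_jv_j$, where $v_j$ runs linearly from $1$ to $-\tau\varsigma$. This gives
$$P_{Q,\tau}\le\frac q4\Big(\frac{(1+\tau\varsigma)^2}q+8q\gamma^p\Big)=\mathbf 1_{\{\tau=\varsigma\}}+\frac1{30d^2}.$$
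For good $\ell$, both harmonic means are therefore at most $(31/30)/0.9<5/4$. For one value of $\tau$, at least $45\%$ of the checks are clean and have $\varsigma\ne\tau$. That switch is at most $1/(13.5d^2)$. ∎

**Lemma 4 (codes).** Suppose fewer than $\beta M$ pairs are mixed. In Codes I and II every position is good. In Code III the fraction of positions that are not good is at most $0.0128/d^2$.

*Proof.* In Code I no pair is mixed. In Code II each entry of a random check is uniform on the used pairs. The check thus fails to be clean with probability at most $2q\beta=1/10$.

In Code III, let $\varphi(v)$ be the fraction of mixed pairs among those indexed by $(v,z)$. Its mean and variance are at most $2\beta$. Hence $\Phi=\frac1h\sum_j\varphi\circ\pi_j$ has mean at most $2\beta<1/40$ and variance at most $8\beta/h$. A check of $\ell$ fails to be clean with probability at most $2\Phi(\ell)$, so a position that is not good has $\Phi(\ell)>1/20$. Chebyshev's inequality bounds the fraction of such positions by $12800\beta/h=0.0128/d^2$. ∎

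**Lemma 5 (near-optimal designs).** Suppose $dL\ge3.8$ at a key design. Then every feasible design with gap at most $\lambda/100$ for $E_L$ has fewer than $\beta M$ mixed pairs and satisfies $dL>3.5$.

*Proof.* Put $\alpha=(1-\varepsilon)/(1+\varepsilon)\ge\frac12$ and $t_i=\alpha(\rho_{i,+}^p+\rho_{i,-}^p-1)\in(-1,1)$. Then
$$\frac{1+\varepsilon}{x_{i,+}+x_{i,-}}=\frac1{1+t_i}\ge1-t_i+\frac{t_i^2}2.$$
By feasibility, the first term of Eq. (5) is therefore at least
$$1+\frac1M\sum_i\Big[\alpha\sum_\tau(\rho_{i,\tau}-\rho_{i,\tau}^p)+\frac{t_i^2}2\Big].$$
Every bracket is nonnegative. Consider a mixed pair with smaller density $\mu>\gamma$. If $\mu^p\le3/4$, then $\alpha(\mu-\mu^p)\ge c_p\gamma$. Otherwise $t_i\ge1/4$, and $t_i^2/2\ge c_p\gamma$. So at least $\beta M$ mixed pairs force $E_L\ge1+\lambda$.

Put $z=(1+\varepsilon)/2\le0.51$. Feasible designs have $\bar x\le z$, with equality at key designs. A feasible design that violates either conclusion thus has $E_L\ge1+\lambda/(3.5+z)$. On the other hand,
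$$E_L^*\le1+\frac{\lambda}{3.8+z}\le1.01.$$
It follows that $E_L-E_L^*>0.017\lambda$, so the gap exceeds $\lambda/100$. ∎

**Lemma 6 (hiding a key).** Let $\eta\le0.01$. Let $L_s$ be locks indexed by the keys, and let $L_0\ge0$ be a function of the design that does not depend on $s$. Suppose that:

1. $dL_s\ge3.8$ at the key design of $s$;
2. $dL_0\le3.4$ whenever fewer than $\beta M$ pairs are mixed;
3. at each fixed design, a uniform key satisfies $d|L_s-L_0|>\eta(dL_0+\bar x)$ with probability at most $1/(2n+2)$.

Then no algorithm with $n$ calculations of accuracy $\eta$ guarantees gap $\lambda/100$ on the structures $E_{L_s}$.

*Proof.* Call a design *revealing* for $s$ if the inequality in item 3 holds. Answer revealing designs exactly, and answer all others by $E_{L_0}$. This is admissible, because at the latter designs
$$|E_{L_0}-E_{L_s}|=\frac{\lambda d|L_s-L_0|}{(dL_0+\bar x)(dL_s+\bar x)}\le\eta E_{L_s}.$$

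Fix the algorithm's random choices and run it on $E_{L_0}$. Its $n$ queries and its output do not depend on $s$. With probability at least $1/2$ over $s$, none of them is revealing, and the true run is then identical.

Suppose that in this case the output had gap at most $\lambda/100$. Lemma 5 and item 2 would give
$$3.5<dL_s\le3.4+0.01(3.4+1)<3.5,$$
a contradiction. Averaging yields a key on which the algorithm fails with probability at least $1/2$. ∎

We now prove the theorems. The code parameters for Theorems 2 and 4 are chosen as follows.

- In parts (a), use Code II with $d$ the least power of two that is at least $4\log_2n$. Then $d=O(\log n)$ and $h,q=O(\log\log n)$. For large $n$, the hypotheses give $M\ge(2h+2)^h$ and $\varepsilon\le\gamma^p$. Also
$$\lambda\ge cq^{-1-2/p}d^{-2/p}\ge c(\log n)^{-2/p}(\log\log n)^{-3}.$$
- In parts (b), use Code I. Then $\gamma^p=1/(15N^2)$ and $\lambda\ge cN^{-1-2/p}$.

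It suffices in each case to rule out the gap $\lambda/100$.

**Proof of Theorem 2.** In both parts $d=2k$ is even, and $r=2^k$ satisfies $n\le10^{-6}r$.

*The lock.* Write $\mathbb R^r=(\mathbb R^2)^{\otimes k}$, with basis vectors indexed by $\{\pm\}^k$. Let $J_j$ act on the $j$-th factor by $e_+\mapsto e_-$ and $e_-\mapsto-e_+$. Let it act in the same way on both summands of $\mathbb R^r\oplus\mathbb R^r$. For an $r\times r$ matrix $Z$ with $\|Z\|\le1$, the matrix
$$O_Z=\begin{pmatrix}Z&(I-ZZ^T)^{1/2}\\(I-Z^TZ)^{1/2}&-Z^T\end{pmatrix}$$
is orthogonal. For $1\le j\le k$, set
$$\Pi_{j,+}=\Pi_{k+j,+}=I,\qquad\Pi_{j,-}=J_j,\qquad\Pi_{k+j,-}=J_j^T,$$
and then multiply both $\Pi_{k+1,\pm}$ on the right by $O_Z$. Take $a=a'=e_{+\cdots+}\oplus0$. This is a rotation chain on the switches. By Lemma 2(1), its stiffness is
$$L_Z=A+B\langle Z,V\rangle,\qquad V=\phi''\phi'^{\,T}, \tag{S1}$$
with the Frobenius inner product. Here $\phi'$ and $\phi''$ are the tensor products of the unit vectors $(X_{j,+},X_{j,-})/\psi_j$ over $j\le k$ and over $j>k$, respectively. The quantities $A,B,V$ depend on the design but not on $Z$.

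*The distribution of structures.* Split a key into halves $s=(s',s'')$ and put $Z_s=e_{s''}e_{s'}^T$. These $r^2$ matrices form an orthonormal basis. Choose $s$ uniformly and set
$$Z=0.95Z_s+\xi\Gamma,\qquad\xi=\frac1{60\sqrt r},$$
with $\Gamma$ standard Gaussian. The event $\mathcal N=\{\|\xi\Gamma\|\le0.05\}$ has probability at least $1-e^{-r/2}$. On $\mathcal N$ the lock is defined, and Eq. (S1) gives
$$L_Z=0.95L_{Z_s}+0.05L_{20\xi\Gamma}\ge0.95L_{Z_s}.$$
In the lock $L_{Z_s}$, the matrices selected by $s$ carry $a$ to $e_{s'}\oplus0$, then to $e_{s''}\oplus0$, and then to $a'$. Lemmas 2(3) and 3 therefore give $dL_Z\ge3.8$ at the key design.

*Information gained.* Fix the algorithm's random choices and count its output as query $n+1$. By Eqs. (5) and (S1), each answer is determined by the design and the measurement $\langle Z,V\rangle$. To define the run for every matrix $Z$, clip this measurement to $[-1,1]$ before computing the answer.

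Orthonormalize the successive measurement matrices to obtain $V_1,\dots,V_{n+1}$, inserting a new direction whenever a measurement is redundant. Let $\mathbb P_s$ be the law of the transcript $(\langle Z,V_l\rangle)_l$ given $s$, and let $\mathbb P_0$ be its law when $Z=\xi\Gamma$.

Given the past, the $l$-th observation is Gaussian with variance $\xi^2$. Its mean is $0.95\langle Z_s,V_l\rangle$ under $\mathbb P_s$ and zero under $\mathbb P_0$. The chain rule for relative entropy and Parseval's identity give
$$\frac1{r^2}\sum_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac1{2\xi^2r^2}\,\mathbb E_0\sum_l\sum_s\langle Z_s,V_l\rangle^2=\frac{1800(n+1)}r\le0.0036.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.05$.

*Conclusion.* The event that the output satisfies $|\langle Z,V\rangle|\le0.05$ is determined by the transcript. Under $\mathbb P_0$ it has probability at least $1-e^{-r/2}$. For the planted matrix $Z$, this event and $\mathcal N$ therefore hold together with probability at least $0.9$. In that case $L_Z\le1.05A$ at the output.

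If the output also had gap at most $\lambda/100$, Lemmas 5, 4, 3 and 2(2) would give $dL_Z>3.5$ and $dA\le3$. These inequalities are incompatible with $L_Z\le1.05A$. Conditioning on $\mathcal N$ and averaging yields a fixed structure on which the algorithm fails with probability at least $0.9$. ∎

**Proof of Theorem 3.** Use Code III with $d=\lceil2(b+2)/\theta\rceil\le7b/\theta$. Then $\varepsilon\le\gamma^p=1/(240d^2)$ and $\lambda\ge c(\theta/b)^{2/p}$.

For each $d$-element set $T\subset[m]$, build a parity chain on the switches of $T$, in increasing order, with target $s_T=\prod_{\ell\in T}s_\ell$. By Lemmas 2(1) and 3, its stiffness is $A_T+s_TB_T$, where $A_T,B_T$ do not depend on $s$ and
$$|B_T|\le A_T\le16\|x\|_\infty.$$
Let $L_s$ be the average of these stiffnesses, and let $L_0$ be the average of the $A_T$. By Lemma 2(4), $E_{L_s}$ is the compliance of a spring network.

We verify the conditions of Lemma 6. The first follows from Lemmas 2(3) and 3. For the second, Lemma 4 shows that at most a fraction $0.0128/d$ of the sets $T$ contain a position that is not good. All other sets have $dA_T\le3$. Hence
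$$dL_0\le3+16\cdot0.0128<3.4.$$

For the third, fix a design. Then $L_s-L_0$ is a polynomial of degree at most $d$ in $s$. The monomials $s_T$ are orthonormal and $\|x\|_\infty\le N\bar x$, so
$$\|L_s-L_0\|_2\le16N\bar x\binom md^{-1/2}\le16N\bar x\,(d/m)^{d/2}.$$
Apply Lemma 1(4) with $t=2N^{1-\theta}$, and use $m\ge N2^{-h-2}$. Except with probability $e^{-t}$,
$$d|L_s-L_0|\le C_dN^{1-\theta d/2}\bar x\le C_dN^{-b-1}\bar x,$$
where $C_d$ depends only on $d$. For large $N$ this is at most $N^{-b}\bar x$, while $e^{-t}\le1/(2n+2)$ and $N^{-b}\le0.01$. Lemma 6 completes the proof. ∎

**Proof of Theorem 4.** In both parts, $\eta\le0.01$ and $n\le\eta^22^d/4$. On $\mathbb R^{2d}$, with indices taken modulo $2d$, define
$$J_je_k=(-1)^ke_{2j-1-k},\qquad1\le j\le d.$$
Each $J_j$ is a signed permutation matrix with $J_j^2=-I$, so it is skew-symmetric. Let $L_s$ be the rotation chain on the switches with
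$$\Pi_{j,s_j}=I,\qquad\Pi_{j,-s_j}=J_j,\qquad a=a'=e_0.$$

By induction, $R_{j-1}\cdots R_1e_0$ lies in the span of $e_0,\dots,e_{2j-2}$. The matrix $J_j$ maps this span into that of $e_1,\dots,e_{2j-1}$, which is orthogonal to $e_0$. Thus stage $j$ multiplies the coefficient of $e_0$ by $X_{j,s_j}/\psi_j$, and
$$L_s=A+B\prod_{j=1}^d\frac{X_{j,s_j}}{(X_{j,+}^2+X_{j,-}^2)^{1/2}}. \tag{S2}$$
By Lemma 2(1), neither $A$ nor $B$ depends on the key.

Take $L_0=A$. The first two conditions of Lemma 6 follow from Lemmas 2–4. The product in Eq. (S2) has mean square exactly $2^{-d}$ over $s$. Since $|B|\le A$,
$$\mathbb P(|L_s-L_0|>\eta L_0)\le\eta^{-2}2^{-d}\le\frac1{4n}\le\frac1{2n+2}.$$
This gives the third condition, and Lemma 6 applies.

It remains to count springs. By Lemma 2(4), the lock has at most $8d^2$, and the rest of Eq. (5) uses $2N$. With Code I the total is at most $2N^2+2N$. With Code II each spring of the lock is replaced by a switch of at most $4qM$ springs, for a total of $O(N\log^3n)$. ∎

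**Proof of Theorem 1.** With $t$ as in Methods, let $k$ be the largest integer such that $t^{2k+1}\ge N^{-b}$. Since $t\ge N^{-p-16}$, we have $(2k+3)(p+16)>b$.

If $k<2$, then $b$ is bounded in terms of $p$. The uniform design then suffices, because its compliance is $E(\mathbf1)/Y(\frac12)\le2^pE^*$.

Otherwise $k\ge cb$, and we run the polynomial surrogate. It uses
$$\nu=\binom{N+2k}{2k}\le(2N)^{2k}\le t^{-k}\le n$$
queries. Their stiffness variables lie in $[\varepsilon,Y(\frac12)]$, so they correspond to feasible designs. Rescaling $E$ does not affect the output, so assume $E(\mathbf1)=1$. Put
$$H(x)=K(\mathbf1)^{-1/2}K(x)K(\mathbf1)^{-1/2},\qquad g=K(\mathbf1)^{-1/2}f,\qquad E_j(y)=g^TH(y)^jg.$$
Then $|g|=1$, and $0\preceq H\preceq I$ on the cube. Each $E_j$ is a homogeneous polynomial of degree $j$ with values in $[0,1]$ there, and $E(\mathbf1-ty)=\sum_{j\ge0}t^jE_j(y)$.

*A polynomial between two compliances.* For $z=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, we have $F(z)=\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. We claim that
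$$k^2\csc^2(k\vartheta)-\csc^2\vartheta\ge k^2/4.$$
The function $\zeta(v)=\csc^2v-v^{-2}$ increases from $1/3$ on $(0,\pi)$. If $k\vartheta<\pi$, the left side equals $k^2\zeta(k\vartheta)-\zeta(\vartheta)\ge(k^2-1)/3\ge k^2/4$. If $k\vartheta\ge\pi$, then $\sin\vartheta\ge2/k$, and the left side is at least $3k^2/4$.

The claim gives $0\le F(z)\le1/(1+k^2z/4)$, and hence $1/(z+4k^{-2})\le W(z)\le1/z$ on $(0,1]$. By the spectral theorem, the polynomial
$$S(x)=g^TW(H(x))g=\sum_j\omega_jE_j(\mathbf1-x)$$
satisfies
$$E(x+4k^{-2}\mathbf1)\le S(x)\le E(x)\qquad\text{for }x\in(0,1]^N. \tag{S3}$$

*Learning the polynomial.* Each rescaled answer differs from $\sum_{j\le2k}t^jE_j(y^{(l)})$ by at most $2\eta+2t^{2k+1}\le4t^{2k+1}$. By Lemma 1(2), the interpolant differs from that polynomial by at most $4\nu t^{2k+1}$ on the cube. Applying Lemma 1(1) along the segment from $0$ to $y$ gives
$$|t^{-j}I_j(y)-E_j(y)|\le4\cdot6^{2k}\nu\,t^{k+1}\qquad(j\le k).$$
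Lemma 1(1) also gives $|W|\le\max|F'|\le2k^2$ on $[0,1]$, and then $\sum_j|\omega_j|\le2k^26^k$. Consequently, on the cube,
$$|\hat S-S|\le8k^2t\,(864N^2t)^k\le8k^2t\,10^{-k}\le k^{-2}.$$
Let $x^\circ=Y(\rho^\circ)$. Since $E^*\ge1$, the choice of $\rho^\circ$ and Eq. (S3) yield
$$E(x^\circ+4k^{-2}\mathbf1)\le S(x^\circ)\le(1+2k^{-2})E^*.$$

*Restoring feasibility.* The output $\hat\rho$ lies in the cube, and its mean is at most $(\frac12+\gamma_0)/(1+2\gamma_0)=\frac12$. Using $(\rho+\gamma_0)^p\ge\rho^p+\gamma_0^p$ and $\varepsilon\le\frac12$, we obtain
$$Y(\hat\rho_i)\ge(1+2\gamma_0)^{-p}\,(x_i^\circ+4k^{-2}).$$
Compliance is non-increasing in each $x_i$ and homogeneous of degree $-1$. Therefore
$$E(Y(\hat\rho))\le(1+2\gamma_0)^p(1+2k^{-2})E^*\le(1+Ck^{-2/p})E^*.$$
Since $k\ge cb$, the gap is at most $Cb^{-2/p}$. ∎
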